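\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\wf}{\widetilde{f}}
\newcommand{\wy}{\widetilde{y}_\star}
\newcommand{\OAE}{\mathrm{OAE}}
\newcommand{\Reg}{\mathrm{Reg}_{\F,b}}

\title{One Arm per Batch: A Sampling Proof of the Regret Bound for Optimistic Arm Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Genetic perturbation experiments are run in batches, and are planned with models that only approximate the true response. Pacchiano, Wulsin, Barton and Voloch proposed Optimistic Arm Elimination ($\OAE$) for this setting. They bounded its regret over $T$ batches of size $b$ by $\Ocal(db+\omega\sqrt{d}\,Tb)$, where $d$ is the Eluder dimension of the model class and $\omega$ is the misspecification error. We give a short, self-contained proof of this bound with explicit constants. Earlier proofs grow many disjoint sequences of arms and must control how each batch is spread among them. We instead draw at most one random arm from each batch and apply Markov's inequality. The published statement also allows $d$ to be measured at the sup-norm separation of the class when this exceeds $1/T^2$. We show that this clause is false, and prove a corrected version.
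\end{abstract}

\section{Introduction}

An experimenter searching for a good gene knockout commits to a whole batch of perturbations before seeing any of their effects. \citet{pacchiano2023} model this as a noiseless batch bandit problem. Their main theorem says that for the optimistic algorithm $\OAE$, the price of batching is only an additive term of order $db$.

The difficult step is to count the queried arms on which the optimistic model is wrong by more than $\epsilon$. Every earlier proof of this count that we know builds a family of disjoint sequences of past arms, finds an arm that depends on many of them, and shows separately that no arm can depend on too many. Batches complicate the construction, because the model is unconstrained on the arms of the current batch.

In this work we dispense with the construction. A model with total squared error $\beta$ on the past has expected squared error $p\beta$ on a sample that contains each past arm with probability $p$. Once $p\beta\le\epsilon^2/2$, a sampled arm with error above $\epsilon$ is therefore $\epsilon$-independent of the earlier sample at least half of the time. The definition of the Eluder dimension allows only $d$ such arms. Since we never draw two arms from the same batch, their interaction never has to be considered, and the batch size enters only through the requirement $p\le 1/b$.

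This makes the count a single expectation (Proposition~\ref{prop:count}), computed in the same way for $b=1$ and $b>1$. The rest of the proof is the usual optimism inequality and one integral. Its only tools are the triangle inequality and Markov's inequality.

\section{Related Work}

\paragraph{Eluder Dimension} The dimension and the argument by disjoint sequences are due to \citet[Proposition 3 and Lemma 2]{russo2013}. So is the outline that we keep: use optimism, count large errors, and sum over scales. Their construction reappears in \citet{jin2021}, \citet{liu2022} and, recently, \citet[Lemma D.1]{benyahmed2026}. \citet[Lemma D.11]{arora2026} runs it as a greedy packing. Two of our conveniences also come from this literature. We follow the errors of the chosen models in place of confidence widths, as in \citet{jin2021}, and we integrate the count in place of sorting the errors, as in \citet{liu2022}.

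\paragraph{Parallel Bandits} \citet[Appendix D.2]{pacchiano2023} distribute each batch among the sequences with a bipartite matching, which requires Hall's theorem and a degree counting lemma. \citet{chan2021} also use matchings. The simplest earlier route that we know goes through \citet[Lemma 1 and Proposition 6]{osband2014}, who treat episodic feedback. They take the construction of Russo and Van Roy and discount the sequences spoiled by the current episode. A self-contained proof along these lines has three parts: the upper bound on the number of sequences on which an arm depends, the iterative construction giving the lower bound, and the correction for the batch. Proposition~\ref{prop:count} replaces all three. The resulting inequality is not new, and their constant is better by a factor of at most four. Our contribution is the proof.

\paragraph{Random Sampling} Sampling at random and discarding the offending elements is the classical deletion method. Our argument is modeled on its use for finding independent sets in sparse graphs \citep[Chapter 3]{alon2016}, and on the sampling bounds of \citet{clarkson1989}. \citet[Theorem 2.10]{foster2020} prove a static relative of the count, which bounds the disagreement coefficient of a fixed distribution by the Eluder dimension. We are not aware of an earlier proof of the sequential or batch count by deletion.

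\section{Problem Definition}

We use the setting of \citet{pacchiano2023}. There is a set of arms $\A$, an unknown response $y_\star:\A\to\mathbb{R}$, and a known class $\F$ of real functions on $\A$. Some $\wy\in\F$ satisfies $\|\wy-y_\star\|_\infty\le\omega$. The oscillation of the class,
\[
C=\sup_{f\in\F,\ a,a'\in\A}|f(a)-f(a')|,
\]
is finite. In round $t$ the learner chooses a set $B_t$ of $b$ new arms and sees $y_\star$ on them exactly. We write $\D_t=B_1\cup\dots\cup B_{t-1}$ for the arms already queried and $\U_t=\A\setminus\D_t$ for the others. For a finite collection $Z$ of arms, $\|g\|_Z^2=\sum_{a\in Z}g(a)^2$.

\paragraph{Evaluation.} Let $B_{\star,t}$ be a set of $b$ arms in $\U_t$ with the largest total response. The regret is
\[
\Reg(T)=\sum_{t=1}^T R_t,\qquad R_t=\sum_{a\in B_{\star,t}}y_\star(a)-\sum_{a\in B_t}y_\star(a).
\]
No regret accrues once at most $b$ arms remain, so we take $|\A|\ge Tb$. As in the original work, the maxima defining the regret and the algorithm are assumed to be attained.

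\section{Optimistic Arm Elimination}

The first batch of $\OAE$ is uniformly random. With the acquisition function $\mathbb{A}_{\max,b}$, every later round selects a model and a batch by solving
\begin{equation}\label{eq:oae}
(\wf_t,B_t)\in\argmax_{f\in\F,\ B\subseteq\U_t,\ |B|=b}\ \sum_{a\in B}f(a)
\qquad\text{s.t.}\quad \|f-y_\star\|_{\D_t}^2\le\gamma_t .
\end{equation}

\subsection{The Regret of Noiseless Batch Learning}

We write $\dim_E(\F,\alpha)$ for the Eluder dimension at scale $\alpha$, recalled in Definition~\ref{def:eluder}. Our main result holds at every scale.

\begin{theorem}\label{thm:main}
Let $\alpha>0$ and $\dim_E(\F,\alpha)\le d<\infty$. If $(t-1)b\omega^2\le\gamma_t\le\gamma$ for all $t\le T$, then every run of $\OAE$ satisfies
\begin{equation}\label{eq:main}
\Reg(T)\le(6d+1)Cb+(\alpha+2\omega)Tb+8\sqrt{d\gamma Tb}.
\end{equation}
In particular, for $\gamma=Tb\omega^2$, $\alpha=1/T^2$ and $d=\max(1,\dim_E(\F,1/T^2))$,
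\begin{equation}\label{eq:rate}
\Reg(T)\le(7C+1)\,db+10\,\omega\sqrt{d}\,Tb .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:proof}. Inequality~\eqref{eq:rate} is the bound of \citet[Theorem 4.1]{pacchiano2023}, with no logarithmic loss. Three conventions implicit in that theorem are explicit here: the $\Ocal$ hides $C$, the dimension counts as at least one, and the radius is of order $Tb\omega^2$, the value substituted in its proof. Inequality~\eqref{eq:main} covers larger radii as well.

One clause of the published theorem is not covered by~\eqref{eq:rate}, because it is false. That theorem measures the dimension at the scale
\[
\alpha_T=\max(1/T^2,\Delta),\qquad \Delta=\inf\{\|f-f'\|_\infty: f,f'\in\F,\ f\ne f'\}.
\]
Taking $\alpha=\alpha_T$ in~\eqref{eq:main} proves it as printed whenever $\Delta\le1/T^2$, and more generally whenever $\Delta=\Ocal(d/T+\omega\sqrt d)$. For larger $\Delta$ an extra term $\Delta Tb$ remains. Appendix~\ref{app:separation} shows that this term is needed: there are classes for which the printed bound is $\Ocal(\log T)$ and the regret is $\Omega(T)$. It also shows that the term disappears when the functions are separated at each arm where they differ, which is the property that the original argument uses.

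\section{Conclusion}

The regret bound for $\OAE$ follows from optimism, a random sample with at most one arm per batch, and an integral. Its two terms correspond to the two constraints on the sampling rate. The constraint $p\le1/b$ produces the burn-in $db$, and the constraint $p\le\epsilon^2/(8\gamma)$ produces the misspecification cost $\omega\sqrt d\,Tb$. It would be interesting to know whether sampling also gives an analysis of the diversity seeking variants of $\OAE$.

\appendix

\section{Theoretical Results}

\subsection{Optimism and Sampling}\label{app:proof}

This section proves Theorem~\ref{thm:main}, whose hypotheses are in force throughout.

\begin{definition}[\citealp{russo2013}]\label{def:eluder}
An arm $a$ is \emph{$\epsilon$-independent} of a sequence $Z$ if some $f,f'\in\F$ have $\|f-f'\|_Z\le\epsilon$ and $|f(a)-f'(a)|>\epsilon$. The dimension $\dim_E(\F,\alpha)$ is the greatest length of a sequence in which, for a common $\epsilon\ge\alpha$, each arm is $\epsilon$-independent of the arms before it.
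\end{definition}

Fix a run of the algorithm, so that all batches and models are deterministic from now on. Let $g_t=\wf_t-\wy$ be the error of the model in round $t\ge2$.

\begin{lemma}\label{lem:optimism}
We have $R_1\le2b\omega+bC$, and for $2\le t\le T$,
\[
\|g_t\|_{\D_t}^2\le4\gamma\qquad\text{and}\qquad R_t\le2b\omega+\sum_{a\in B_t}\min(g_t(a),3C).
\]
\end{lemma}

\begin{proof}
In every round, replacing $y_\star$ by $\wy$ gives
\begin{equation}\label{eq:replace}
R_t-2b\omega\le\sum_{a\in B_{\star,t}}\wy(a)-\sum_{a\in B_t}\wy(a)\le bC .
\end{equation}
Let $t\ge2$. The pair $(\wy,B_{\star,t})$ is feasible in~\eqref{eq:oae}, because $\|\wy-y_\star\|^2_{\D_t}\le(t-1)b\omega^2\le\gamma_t$. Hence $\|g_t\|_{\D_t}\le2\sqrt\gamma$ by the triangle inequality, and $\sum_{a\in B_{\star,t}}\wy(a)\le\sum_{a\in B_t}\wf_t(a)$ by optimality. So $R_t-2b\omega\le\sum_{a\in B_t}g_t(a)$, which is the claim unless $g_t$ exceeds $3C$ somewhere. In that case $g_t>C$ everywhere, since $g_t$ oscillates by at most $2C$, and the claim follows from the bound $bC$ in~\eqref{eq:replace}.
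\end{proof}

Let $N(\epsilon)$ be the number of pairs $(t,a)$ with $2\le t\le T$, $a\in B_t$ and $g_t(a)>\epsilon$.

\begin{proposition}\label{prop:count}
For every $\epsilon\ge\alpha$, we have $N(\epsilon)\le2d\,(b+8\gamma/\epsilon^2)$.
\end{proposition}

\begin{proof}
Let $p=1/(b+8\gamma/\epsilon^2)\le1/b$. Independently from each batch, draw at most one arm, each arm having probability $p$. Let $Z_t$ consist of the arms drawn from the batches before $B_t$. \emph{Keep} an arm $a$ drawn from $B_t$, $t\ge2$, if
\[
g_t(a)>\epsilon\qquad\text{and}\qquad\|g_t\|_{Z_t}\le\epsilon .
\]
The pair $\wf_t,\wy$ shows that such an arm is $\epsilon$-independent of the arms kept before it, since they all lie in $Z_t$. So at most $d$ arms are kept.

On the other hand, $\mathbb{E}\|g_t\|^2_{Z_t}=p\|g_t\|^2_{\D_t}\le4p\gamma\le\epsilon^2/2$. By Markov's inequality the event $\|g_t\|_{Z_t}\le\epsilon$ has probability at least $1/2$, and it is independent of the draw from $B_t$. Each arm counted by $N(\epsilon)$ is therefore drawn and kept with probability at least $p/2$. Taking expectations gives $N(\epsilon)\,p/2\le d$.
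\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\lambda\ge\alpha$ and any real $x$,
\[
\min(x,3C)\le\lambda+\int_\lambda^\infty\mathbf{1}(\epsilon<3C)\,\mathbf{1}(x>\epsilon)\,\mathrm{d}\epsilon .
\]
Summing over the values $x=g_t(a)$ and applying Proposition~\ref{prop:count},
\begin{align*}
\sum_{t=2}^T\sum_{a\in B_t}\min(g_t(a),3C)
&\le\lambda Tb+\int_0^{3C}2db\,\mathrm{d}\epsilon+\int_\lambda^\infty\frac{16d\gamma}{\epsilon^2}\,\mathrm{d}\epsilon\\
&=\lambda Tb+6Cdb+\frac{16d\gamma}{\lambda}.
\end{align*}
For $\lambda=\alpha+4\sqrt{d\gamma/(Tb)}$ this is at most $\alpha Tb+6Cdb+8\sqrt{d\gamma Tb}$. By Lemma~\ref{lem:optimism}, adding $bC+2\omega Tb$ gives~\eqref{eq:main}. Inequality~\eqref{eq:rate} follows by substitution, using $d\ge1$ and $\alpha Tb\le b$.
\end{proof}

\subsection{Separated Function Classes}\label{app:separation}

This section is not needed for Theorem~\ref{thm:main}. It shows that the bound $\Ocal(db+\omega\sqrt d\,Tb)$ fails when $d$ is measured at scale $\Delta$. It fails also at scale $\Delta/2$, which appears in the last lemma of \citet[Appendix D.2]{pacchiano2023}. The reason is that functions can be far apart on arms that are never worth querying.

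\begin{proposition}\label{prop:counter}
Let $k\ge2$, $T=2^{k-1}$, $b=1$ and $\omega=\gamma_t=0$. There is a finite class $\F$ with $C=5/2$, $\Delta=1$ and $\dim_E(\F,\Delta)\le\dim_E(\F,\Delta/2)\le k$ such that, however the learner breaks ties, $\OAE$ has expected regret at least $T/8$ for some $y_\star\in\F$.
\end{proposition}

\begin{proof}
The arms are the strings $x\in\{0,1\}^k$ and the indices $i\in\{1,\dots,k\}$. The class consists of the functions
\[
f_\theta(x)=\tfrac12\,\mathbf{1}(x=\theta),\qquad f_\theta(i)=-1-\theta_i,\qquad\theta\in\{0,1\}^k .
\]
Then $C=5/2$ and $\Delta=1$. Two functions differ by at most $1/2$ on a string, so for $\epsilon\ge1/2$ only an index can be $\epsilon$-independent of a sequence. No arm is $\epsilon$-independent of a sequence containing it. Hence $\dim_E(\F,1/2)\le k$.

Let $y_\star=f_\theta$ with $\theta$ uniform, and condition on the learner's internal randomness. With probability at least $1/2$ the first query is a string. As long as only strings with response zero have been queried, the maximum in~\eqref{eq:oae} equals $1/2$ and is attained only at new strings. So until it hits $\theta$, the learner follows a list of $T$ distinct strings that does not depend on $\theta$. With probability $1/2$ this list misses $\theta$, and then the regret is $T/2$. The expected regret, averaged over $\theta$, is thus at least $T/8$.
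\end{proof}

The original argument discards all errors below the separation scale on the grounds that they vanish. This is valid under pointwise separation, and our proof then gives the intended conclusion.

\begin{proposition}
In Theorem~\ref{thm:main}, suppose that every nonzero value of $|f(a)-f'(a)|$, for $f,f'\in\F$ and $a\in\A$, exceeds $\alpha$. Then~\eqref{eq:main} holds without the term $\alpha Tb$.
\end{proposition}

\begin{proof}
For $0<\epsilon<\alpha$ we have $N(\epsilon)=N(\alpha)$, so the bound of Proposition~\ref{prop:count} holds for all $\epsilon>0$. In the proof of Theorem~\ref{thm:main} we may therefore take $\lambda=\eta+4\sqrt{d\gamma/(Tb)}$ for any $\eta>0$, and let $\eta\to0$.
\end{proof}

\end{document}
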